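# Path Defect and the Complexity of Team-Maxmin Equilibrium in Multiplayer Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Team-Maxmin Equilibrium (TME) describes the best that independently randomizing teammates can guarantee against one adversary. Zhang, An and Subrahmanian showed that, in zero-sum extensive-form games with perfect recall, a TME is computable in polynomial time when the team's information satisfies a unique-path condition. We extend their theorem using the *path defect* $\kappa$, an efficiently computable integer that vanishes on unique-path games. For a game $G$ with $N$ nodes and utilities in $[0,1]$, we compute an additive $\epsilon$-TME in time $(N/\epsilon)^{O(\kappa+1)}\mathrm{poly}(|G|)$, and an exact TME in polynomial time when $\kappa=0$. Under the Exponential Time Hypothesis, with the adversary and the utilities unrestricted, this exponent is optimal up to a constant factor for *every* team information structure whose defect exceeds an absolute constant. Under the same assumptions, a family of such structures has a fully polynomial approximation scheme exactly when its defect is bounded. Exact computation is NP-hard already for $\kappa=1$. Finally, we localize the algorithm to subgames, obtaining a fully polynomial scheme for public-action games with a bounded number of private deals.

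## 1 Introduction

Many decision problems in AI involve agents who share a goal and face a common opponent. When each side is a single player with perfect recall, the sequence form reduces a zero-sum Extensive-Form Game (EFG) to a linear program [Koller and Megiddo, 1992; von Stengel, 1996]. Teams are harder, because a member may have to act without knowing what a teammate has done.

We study Team-Maxmin Equilibrium (TME) [von Stengel and Koller, 1997], in which the members randomize independently and maximize their worst-case utility. It models partners in a card game, or separate security agencies, who have no shared source of randomness.

Computing a TME is NP-hard [Hansen *et al.*, 2008; Celli and Gatti, 2018], and few tractable cases are known. Zhang, An and Subrahmanian [2022, Theorem 1] give a polynomial-time algorithm for *unique-path* games, where the team behaves like one player with perfect recall. Their negative result for other games concerns one linear description of the strategy space and does not rule out other algorithms. Bošanský *et al.* [2016] approximate maxmin strategies under imperfect recall by discretizing the action probabilities at every information set where recall fails. Their search space is exponential in the number of those actions. Hansen *et al.* [2008] treat normal-form games in which the adversary has few actions. The parameterized algorithms of Zhang and Sandholm [2022] and Carminati *et al.* [2026] solve a different, convex problem in which the team may correlate. To our knowledge, it has remained open which team information structures allow efficient approximation of TME itself.

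**Contributions.** *First*, we define the path defect $\kappa$ and give a fully polynomial additive approximation scheme for each fixed $\kappa$ (Theorem 1). The exact case $\kappa=0$ contains the theorem of Zhang *et al.* [2022]. Already $\kappa=1$ allows arbitrarily many non-unique-path information sets with arbitrarily many actions. *Second*, under the Exponential Time Hypothesis (ETH), we show that bounded defect is the weakest condition on the team's information alone that yields such a scheme. We also show that exact computation is NP-hard at $\kappa=1$ (Theorem 2). *Finally*, when the adversary's information can be used too, we replace $\kappa$ by a local width (Theorem 3). This covers Kuhn and Leduc poker with a fixed deck and arbitrary betting trees.

## 2 Preliminaries

An EFG $G$ is an explicitly given finite tree with node set $H$ and leaves $Z$. We write $N=|H|$ and let $|G|$ be its encoding length. Players $1,\dots,n-1$ form the team, and player $n$ is the adversary. Each player has perfect recall. Members who never move are ignored, so $n\le N+1$. Chance probabilities and the team's utility $u:Z\to[0,1]$ are rational, and the adversary minimizes $u$. Let $c(h,g)$ be the product of the chance probabilities from $h$ down to $g$, and let $c(g)=c(\text{root},g)$. Moves with only one action are treated as chance moves. All norms are maximum norms.

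Let $\mathcal I$ be the collection of the team's information sets. Each $I\in\mathcal I$ has its own action set $\psi(I)$, and $A$ is the disjoint union of these sets. Put $d_I=|\psi(I)|-1\ge1$ and $d=\sum_I d_I$. Action $a$ leads from node $h$ to node $ha$. No path visits an information set twice, so the team's actions on the path to $h$ are recorded by a vector $\chi_h\in\{0,1\}^A$.

A *team strategy* $\beta$ assigns a distribution to each $\psi(I)$. Its *correlation plan*, indexed here by nodes, is
$$x^\beta(h)=\prod_{a:\,\chi_h(a)=1}\beta(a).$$
Let $\mathcal X$ be the set of these plans. For $x\in\mathbb R^H$, define
$$\mathrm{val}(x)=\min_{r_n}\sum_{z\in Z}u(z)\,c(z)\,x(z)\,r_n(\mathrm{seq}_n(z)),$$
where $r_n$ ranges over the adversary's realization plans and $\mathrm{seq}_n(z)$ is its sequence at $z$. By sequence-form duality, maximizing $\mathrm{val}$ over an explicitly described polytope is a linear program of polynomial size [von Stengel, 1996].

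The *TME value* is $V=\max_{x\in\mathcal X}\mathrm{val}(x)$. A TME is a Nash equilibrium whose team strategy attains this maximum. For $0<\epsilon\le1$, an *$\epsilon$-TME* is a profile with utility within $\epsilon$ of $V$ from which no single player gains more than $\epsilon$ by deviating. The profiles we compute also satisfy $\mathrm{val}(x^\beta)\ge V-\epsilon$.

The *pattern* of a game lists the sets $I\in\mathcal I$ with their owners, their actions, and their team paths $\{\chi_h:h\in I\}$. It places no restriction on the utilities or on the adversary's information. In a unique-path game, each $I\in\mathcal I$ has exactly one team path.

## 3 Using Matroids to Measure the Distance from Unique Paths

At an information set $I$, a plan must satisfy the nonlinear equations $x(ha)=x(h)\beta(a)$. They become linear if we fix $\beta$ at $I$, which takes $d_I$ parameters. They also become linear if we fix the ratios $x(h)/x(h')$ for $h,h'\in I$. For fully mixed $\beta$,
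$$\log\frac{x^\beta(h)}{x^\beta(h')}=\langle\chi_h-\chi_{h'},\log\beta\rangle. \tag{1}$$
Thus a few ratios may determine the ratios at many information sets. We combine the two options in the cheapest way.

Choose a reference node $h_I$ in each $I$. For $h\in I$, put $g_h=\chi_h-\chi_{h_I}$, and let $D_I=\mathrm{span}\{g_h:h\in I\}$. The **path defect** is
$$\kappa=\min_{F\subseteq\mathcal I}\Big(\sum_{I\in F}d_I+\dim\sum_{I\notin F}D_I\Big). \tag{2}$$
It depends only on the pattern, and it is zero exactly when each $I\in\mathcal I$ has one team path. All proofs are in the Appendix.

**Proposition 1.** *The defect equals the largest number of team nodes, at most $d_I$ from each $I$, whose vectors $g_h$ are linearly independent. Both $\kappa$ and a minimizer $F$ in Eq.(2) are computable in polynomial time.*

For example, let player 1 choose among $m$ actions. Player 2 sees the choice, except that it confuses the first two actions, and then chooses among $m$ actions of its own. Here $\kappa=1$ for every $m\ge2$.

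Likewise, $\kappa\le1$ if one member makes an initial secret binary choice and all other team moves are known to the team, however long the game continues. More generally, $\kappa\le m$ if the paths to each information set differ only within one fixed set of $m$ actions.

The discretization of Bošanský *et al.* [2016] corresponds to putting every non-unique-path information set in $F$. The cost of that choice is unbounded in all three examples.

## 4 Covering Correlation Plans by Polytopes

The set $\mathcal X$ is generally not convex, but it is close to a union of few polytopes when $\kappa$ is small.

**Proposition 2.** *Let $1/\delta$ be a positive integer. In time $(N/\delta)^{O(\kappa+1)}$, one can list polytopes in $[0,1]^H$, each of description length $(N/\delta)^{O(1)}$, such that:*

1. *for every $\beta$, some listed polytope contains a point $x$ with $\|x-x^\beta\|\le\delta$;*
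2. *from any rational point $x$ of a listed polytope, one can compute in polynomial time a strategy $\beta$ with $\|x-x^\beta\|\le\delta$.*

Solving one linear program per polytope gives a nearly optimal team strategy. We complete it to an equilibrium by adapting the extension argument of von Stengel and Koller [1997]. Anagnostides *et al.* [2023] give an approximate version of that argument for normal-form games.

**Proposition 3.** *A rational strategy $\beta$ with $\mathrm{val}(x^\beta)\ge V-\epsilon^2/(4n^2)$ can be completed to an $\epsilon$-TME in polynomial time.*

Together these give the main result.

**Theorem 1.** *In any EFG as in Section 2 with path defect $\kappa$, an $\epsilon$-TME can be computed in time $(N/\epsilon)^{O(\kappa+1)}\mathrm{poly}(|G|)$. If $\kappa=0$, an exact TME can be computed in polynomial time.*

### 4.1 A Sharp Boundary for Complexity

We next show that every pattern of large defect is hard, because a large defect forces $\mathcal X$ to curve in many directions.

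Fix a fully mixed strategy $\beta^0$, and write other strategies as $\beta(a)=\beta^0(a)(1+\theta_a)$. The vector $\theta$ lies in the $d$-dimensional space
$$\Theta=\Big\{\theta\in\mathbb R^A:\sum_{a\in\psi(I)}\beta^0(a)\theta_a=0\ \ \forall I\in\mathcal I\Big\}.$$
Let $\mathcal Q$ be the span of the quadratic forms $\theta\mapsto\langle g_h,\theta\rangle\theta_a$ on $\Theta$, for $I\in\mathcal I$, $h\in I$ and $a\in\psi(I)$.

**Proposition 4.** *For every pattern, there is a rational fully mixed $\beta^0$ for which some rational combination of these forms has rank at least $\kappa/4$.*

The adversary can enforce linear inequalities on the team's plan. Near $\beta^0$, such inequalities can express any form in $\mathcal Q$ up to third-order terms, and this lets us encode Clique. Our encodings adapt two known ideas. Knauer *et al.* [2015] represent vertices by points on strictly convex curves. Pardalos and Vavasis [1991] and Matsui [1996] force many discrete choices with a single nonconvex term.

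**Theorem 2.** *Assuming ETH, there are absolute constants $c_*,K_*>0$ such that the following hold for every fixed pattern, even if the algorithm and the constant in $O(\cdot)$ depend on the pattern.*

1. *If $\kappa\ge K_*$, no algorithm approximates $V$ within $\epsilon$ on all games with this pattern in time $O((|G|/\epsilon)^{c_*\kappa})$.*
2. *If $\kappa\ge1$ and $d\ge K_*$, no algorithm does so in time $O((|G|+\log(1/\epsilon))^{c_*\sqrt d})$.*

*Without assuming ETH, deciding whether $V$ is at least a given rational is NP-hard for three-player games with $\kappa=1$. This holds even if only one information set is non-unique-path, and it has two actions and two team paths.*

The utility of an $\epsilon$-TME approximates $V$. Theorems 1 and 2 therefore give the following classification.

**Corollary 1.** *Assume ETH, and consider all games whose patterns belong to a set $\mathcal C$. An $\epsilon$-TME of these games is computable in time $\mathrm{poly}(|G|,1/\epsilon)$ if and only if $\kappa$ is bounded on $\mathcal C$. If it is computable in time $\mathrm{poly}(|G|,\log(1/\epsilon))$, then every pattern in $\mathcal C$ with sufficiently large $d$ has $\kappa=0$.*

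### 4.2 Solving EFGs with Public Cuts

Corollary 1 leaves the adversary unrestricted. In poker, the adversary also observes the betting, and we can exploit this.

A *cut* $P$ is a nonempty set of nodes, none an ancestor of another, with the following property. Writing $H_P$ for the nodes at or below $P$, every information set of every player is contained in $H_P$ or disjoint from it. A *decomposition* is a family of cuts that includes $\{\text{root}\}$ and whose sets $H_P$ are pairwise nested or disjoint. The *children* of $P$ are the cuts $P'$ of the family for which $H_{P'}\subsetneq H_P$ is maximal.

The *piece* of $P$ is the forest obtained from $H_P$ by stopping at the nodes of its children. We call those nodes *exits*. Join the roots of this forest by a chance move, and let $\kappa_P$ be the defect of the resulting tree. The *width* of the decomposition is
$$w=\max_P\Big(\kappa_P+|P|+\sum_{P'\text{ child of }P}|P'|\Big).$$
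The decomposition consisting of the root alone has width $\kappa+1$.

We summarize each cut by reach probabilities and the adversary's counterfactual values. This summary comes from two-player subgame solving [Burch *et al.*, 2014]. Related dynamic programs for competing teams appear in [Kartik *et al.*, 2021].

**Theorem 3.** *Given an EFG and a decomposition of width $w$, an $\epsilon$-TME can be computed in time $(N/\epsilon)^{O(w)}\mathrm{poly}(|G|)$.*

A *public-action game with $m$ deals* begins with a chance move having $m$ outcomes, and every later edge carries a public label. Edges leaving one node have different labels, and an action has the same label throughout its information set. Nodes in one information set have the same label history.

**Corollary 2.** *In public-action games with $m$ deals, an $\epsilon$-TME can be computed in time $(N/\epsilon)^{O(m)}\mathrm{poly}(|G|)$, for any depth and any number of actions.*

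## 5 Conclusions

The unique-path theorem is the first level of a hierarchy indexed by the path defect. Each level has a fully polynomial additive approximation scheme, and under ETH no other condition on the team's pattern alone gives more. Public cuts extend the scheme to games of unbounded defect. Our results are worst-case bounds: we have not optimized the constants in the exponents or run experiments. A full classification of families that also restrict the adversary remains open.

## Appendix: Proofs

### A.1 Proof of Proposition 1

We use the matroid intersection theorem [Edmonds, 1979]. For two matroids on one ground set with rank functions $\rho_1,\rho_2$, the largest common independent set has size $\min_S(\rho_1(S)+\rho_2(\bar S))$. Both optimizers can be found in polynomial time given independence tests.

On the team's nodes, let $\rho_1(S)=\sum_I\min(d_I,|S\cap I|)$, and let $\rho_2(S)$ be the rank of $\{g_h:h\in S\}$. Take a minimizer $S$ and consider each $I$ in turn.

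- If $|S\cap I|\ge d_I$, add all of $I$ to $S$. The first term is unchanged and the second does not increase.
- Otherwise remove $I$ from $S$. The first term falls by $|S\cap I|$ and the second rises by at most that amount.

The result is a minimizer that is a union of information sets. On such unions, the objective is that of Eq.(2). ∎

### A.2 Proof of Proposition 2

Fix a minimizer $F$, and let $\rho\le N$ be the dimension of $D=\sum_{I\notin F}D_I$.

**A basis.** Among the generators $g_h$ with $h\in I\notin F$, we find a basis $b_1,\dots,b_\rho$ such that every generator satisfies
$$g_h=\sum_j\alpha_{hj}b_j,\qquad|\alpha_{hj}|\le2.$$
This is the barycentric spanner construction of Awerbuch and Kleinberg [2004]. Choose $\rho$ coordinates onto which $D$ projects bijectively, and start from any basis of generators. While some $|\alpha_{hj}|>2$, replace $b_j$ by $g_h$. Each replacement more than doubles the absolute determinant in the chosen coordinates. That determinant is a positive integer at most $\rho!$, so there are polynomially many replacements.

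**The polytopes.** Put
$$\tau=\delta/N^2,\qquad\mu=1+\delta/(12N^2),\qquad R=\mu^{2N+1}.$$
Let $L=(N/\delta)^{O(1)}$ be the least integer with $\mu^{-L}\le\tau^N$. Enumerate integers $k_a\in[-L,0]$ for the actions at sets in $F$, and integers $k_j\in[-L,L]$ for $j\le\rho$. There are at most $2\kappa$ of these integers. For each choice, set $e_h=\lfloor\sum_j\alpha_{hj}k_j\rfloor$.

The *flow constraints* are $x(\text{root})=1$, $\sum_a x(ha)=x(h)$ at team nodes, and $x(h')=x(h)$ for every child $h'$ of any other node $h$. The polytope consists of these constraints, the bounds $x(h)\ge\tau^N$, and, for all $h\in I$ and $a\in\psi(I)$,
$$\mu^{k_a}x(h)\le x(ha)\le\mu^{k_a+1}x(h)\qquad\text{if }I\in F, \tag{3a}$$
$$R^{-1}\mu^{e_h}x(h_Ia)\le x(ha)\le R\mu^{e_h}x(h_Ia)\qquad\text{if }I\notin F. \tag{3b}$$
Since $|e_h|\le2NL$, all coefficients have $(N/\delta)^{O(1)}$ bits.

**Property 1.** Given $\beta$, let $\beta'(a)=(1-|\psi(I)|\tau)\beta(a)+\tau$ for $a\in\psi(I)$. Each probability moves by at most $N\tau$, so $x=x^{\beta'}$ is within $N^2\tau=\delta$ of $x^\beta$. Also $x(h)\ge\tau^N$. Choose
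$$k_a=\lfloor\log_\mu\beta'(a)\rfloor,\qquad k_j=\lfloor\langle b_j,\log_\mu\beta'\rangle\rfloor.$$
These are in range, for $k_j$ by Eq.(1), and Eq.(3a) holds. For $h\in I\notin F$, Eq.(1) gives
$$|\log_\mu(x(h)/x(h_I))-e_h|\le2\rho+1.$$
As $x(ha)/x(h_Ia)=x(h)/x(h_I)$, Eq.(3b) holds too.

**Property 2.** Given $x$, set $\beta(a)=x(h_Ia)/x(h_I)$. We claim that $x(ha)/x(h)$ is within a factor $R^2$ of $\beta(a)$ for all $h\in I$.

For $I\in F$, both numbers lie in $[\mu^{k_a},\mu^{k_a+1}]$. For $I\notin F$, summing Eq.(3b) over $a$ shows that $x(h)$ is within a factor $R$ of $\mu^{e_h}x(h_I)$. Dividing Eq.(3b) by this estimate proves the claim.

Multiplying along a path, $x(h)$ is within a factor $R^{2N}\le\mu^{6N^2}\le e^{\delta/2}\le1+\delta$ of $x^\beta(h)\le1$. ∎

### A.3 Proof of Proposition 3

Let $t=n-1$, $\lambda=\epsilon/(2t^2)$ and $\eta=t^2\lambda^2=\epsilon^2/(4t^2)$. Let $r=(r_1,\dots,r_t)$ be the members' realization plans under $\beta$, and let $U\in[0,1]$ denote expected utility. For another tuple $r'$ of realization plans, define
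$$\Gamma(r',r_n)=(1-t\lambda)U(r,r_n)+\lambda\sum_{i\le t}U(r'_i,r_{-i},r_n).$$

Suppose each member independently switches to $r_i'$ with probability $\lambda$. This is the valid team strategy with plans $(1-\lambda)r_i+\lambda r_i'$. Nobody switches with probability at least $1-t\lambda$, and only member $i$ switches with probability at least $\lambda-t\lambda^2$. The utility is therefore at least $\Gamma(r',r_n)-\eta$, which gives
$$\max_{r'}\min_{r_n}\Gamma(r',r_n)\le V+\eta.$$

The function $\Gamma$ is affine in each argument. By the minimax theorem, a linear program of polynomial size finds $r_n$ with $\Gamma(r',r_n)\le V+\eta$ for all $r'$.

Taking $r'=r$ gives $V-\eta\le\mathrm{val}(x^\beta)\le U(r,r_n)\le V+\eta$. Thus the utility is within $\epsilon$ of $V$, and the adversary gains at most $2\eta\le\epsilon$. Changing only $r_i$ shows that member $i$ gains at most $2\eta/\lambda=\epsilon$. ∎

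### A.4 Proof of Theorem 1

Maximize $\mathrm{val}$ over each nonempty polytope of Proposition 2, and convert the best point to a strategy $\beta$. Since $|\mathrm{val}(x)-\mathrm{val}(x')|\le N\|x-x'\|$, we have $\mathrm{val}(x^\beta)\ge V-2N\delta$. Take $1/\delta=\lceil8n^2N/\epsilon^2\rceil$ and apply Proposition 3.

Now let $\kappa=0$. Every plan satisfies the flow constraints, $x\ge0$, and $x(ha)=x(h_Ia)$ for $h\in I$. Conversely, these constraints imply $x(h)=x(h_I)$. Put $\beta(a)=x(h_Ia)/x(h_I)$, using any distribution when the denominator is zero. Then $x(ha)=x(h)\beta(a)$ at every team node, so $x=x^\beta$.

Hence $\mathcal X$ is an explicit polytope, and linear programming finds a saddle point between $\mathcal X$ and the adversary's plans. A member's deviation stays in $\mathcal X$, so this saddle point is a TME. ∎

### A.5 Proof of Proposition 4

The link between matroid intersection and ranks in matrix spaces is due to Lovász [1989]. The kernel argument below follows Flanders [1962].

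Take nodes $h_1,\dots,h_\kappa$ as in Proposition 1, and let $D$ be the span of their vectors $g_{h_i}$. Assign distinct actions $a_1,\dots,a_\kappa$, with $a_i$ available at $h_i$. Every information set has an unassigned action. Hence the functionals $\theta\mapsto\theta_{a_i}$ are independent on $\Theta$ for any fully mixed $\beta^0$.

The space $\Theta^\perp$ is spanned by the restrictions of $\beta^0$ to the sets $\psi(I)$. Take two rational fully mixed strategies that differ at every $I$. Their spaces $\Theta^\perp$ intersect only in $0$, so one of them meets $D$ in dimension at most $\kappa/2$. Let $\beta^0$ be that strategy. We can then keep at least $\kappa/2$ indices $i$ for which the functionals $\langle g_{h_i},\cdot\rangle$ are also independent on $\Theta$.

Let $Q\in\mathcal Q$ have maximum rank $r$. We may take $Q$ to be a rational combination, because nonvanishing of a minor is an open condition. Let $K\subseteq\Theta$ be the kernel of its symmetric bilinear form, and let $K'$ be a complement of $K$.

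Every $Q'\in\mathcal Q$ vanishes on $K$. Indeed, for nonzero $v\in K$, the determinant of $Q+sQ'$ on $K'\oplus\mathbb Rv$ is
$$s\,Q'(v)\det(Q|_{K'})+O(s^2).$$
It vanishes identically because $r$ is maximal, so $Q'(v)=0$.

For each kept index, the product $\langle g_{h_i},\theta\rangle\theta_{a_i}$ therefore vanishes on $K$, and so one of its factors does. The functionals vanishing on $K$ form a space of dimension $r$. This space contains at most $r$ members of each of our two independent families. Hence $\kappa/2\le2r$. ∎

### A.6 Two Lemmas for Theorem 2

Fix the following data:

- a game $G_0$ and a rational fully mixed strategy $\beta^0$;
- a form $Q\in\mathcal Q$, given as a rational combination of the generators;
- independent rational vectors $e_1,\dots,e_m\in\Theta$ and an index $m_0\le m$.

For $y\in\mathbb R^m$, write $Ey=\sum_{i\le m_0}y_ie_i$, $E'y=\sum_{i>m_0}y_ie_i$, and $q(y)=Q(Ey)$.

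**Lemma 1.** *Let $\gamma\in(0,1]$ be rational. Let $\ell_1,\dots,\ell_M$ be rational affine functions on $\mathbb R^{m+1}$, each with absolute coefficients summing to at most $1$. In time polynomial in all the data, one can construct a game with the pattern of $G_0$, a rational $V_0$, and a rational $\epsilon_0\ge\gamma^5/C$ such that:*

1. *if some $y\in[-1,1]^m$ has $\ell_j(y,q(y))\ge0$ for all $j$, then $V\ge V_0+\epsilon_0$;*
2. *if $V\ge V_0$, then some $y\in\mathbb R^m$ has $\ell_j(y,q(y))\ge-\gamma$ for all $j$.*

*The constant $C$ depends only on the fixed data. For fixed data, the game has $O(M)$ nodes.*

*Proof.* All constants below, including those in $O(\cdot)$, depend only on the fixed data. They have bounds computable in polynomial time, built from $2^N$, the numbers $1/x^0(h)$, and the coefficients of the linear maps involved.

Replace every non-team move of $G_0$ by a uniform chance move, and let $x^0=x^{\beta^0}$.

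**Linear functions that measure $\theta$ and $Q$.** For $\|\theta\|\le1$,
$$x^\beta(h)/x^0(h)=\prod_{a:\chi_h(a)=1}(1+\theta_a)=1+\langle\chi_h,\theta\rangle+O(\|\theta\|^2).$$
Define
$$\xi_{h,a}(x)=\frac{x(ha)-\beta^0(a)x(h)}{x^0(ha)},\qquad\text{so that}\qquad\xi_{h,a}(x^\beta)=\theta_a\frac{x^\beta(h)}{x^0(h)}.$$
Let $\xi(x)\in\mathbb R^A$ have coordinates $\xi_{h_I,a}(x)$. Obtain the linear function $\varphi$ from $Q$ by replacing each generator $\langle g_h,\theta\rangle\theta_a$ with $\xi_{h,a}-\xi_{h_I,a}$. For $\|\theta\|\le1$, we get
$$x^\beta=x^0+O(\|\theta\|),\quad\xi(x^\beta)=\theta+O(\|\theta\|^2),\quad\varphi(x^\beta)=Q(\theta)+O(\|\theta\|^3). \tag{4}$$
Conversely, every strategy satisfies
$$x^0(ha)\theta_a=(x^\beta(ha)-x^0(ha))-\beta(a)(x^\beta(h)-x^0(h)).$$
Therefore
$$\|\theta\|=O(\|x^\beta-x^0\|). \tag{5}$$

**Tests.** Choose rational linear functionals $f_1,\dots,f_m$ on $\mathbb R^A$ dual to $e_1,\dots,e_m$. Let $0<\zeta\le\eta\le1$ be parameters, with $\zeta$ small. Set
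$$Y_i(x)=\begin{cases}f_i(\xi(x))/\zeta^2&i\le m_0,\\ f_i(\xi(x))/\zeta^3&i>m_0,\end{cases}\qquad S(x)=\varphi(x)/\zeta^4.$$
The *tests* are the following affine functions of $x$, for all $h$, $a$, $j$ and both signs:
$$C_1\pm\frac{x(h)-x^0(h)}{\zeta^2},\qquad\pm\Big(\frac{\xi(x)}{\zeta^2}-EY(x)\Big)_a,\qquad\ell_j(Y(x),S(x)).$$

Given $y$ as in item 1, take $\theta=\zeta^2Ey+\zeta^3E'y$. For small $\zeta$ we have $\|\theta\|\le1$, so this defines a strategy. By Eq.(4), the first tests are nonnegative for a suitable constant $C_1$. Also by Eq.(4),
$$Y=y+O(\zeta),\qquad\xi/\zeta^2=Ey+O(\zeta),\qquad S=q(y)+O(\zeta).$$
So all tests are at least $-C_2\zeta$.

Conversely, suppose all tests are at least $-\eta$ at some $x^\beta$. The first tests and Eq.(5) give $\|\theta\|=O(\zeta^2)$. For small $\zeta$, Eq.(4) then gives
$$\xi/\zeta^2=\theta/\zeta^2+O(\zeta^2),\qquad S=Q(\theta/\zeta^2)+O(\zeta^2).$$
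The second tests give $EY=\theta/\zeta^2+O(\eta)$. Both $EY$ and $\theta/\zeta^2$ are bounded vectors in $\Theta$, so $S=q(Y)+O(\eta)$. The third tests now yield $\ell_j(Y,q(Y))\ge-C_3\eta$.

Take $C_2,C_3\ge1$, $\eta=\gamma/C_3$ and $\zeta=\eta/(2C_2)$. Enlarge $C_2$ if necessary so that $\zeta$ is as small as required. Let $\Lambda$ be the maximum over $\beta$ of the smallest test at $x^\beta$. The hypothesis of item 1 implies $\Lambda\ge-\eta/2$, and $\Lambda\ge-\eta$ implies the conclusion of item 2.

**The game.** On $\mathcal X$, we have $x(\text{root})=1$ and $x(h)=\sum_z c(h,z)x(z)$, where $z$ ranges over the leaves at or below $h$. Each test can therefore be written on $\mathcal X$ as $\sum_z c(z)l(z)x(z)$, with $|l(z)|\le K:=C_4/\zeta^4$.

Let the adversary first choose a test, unobserved by the team. A copy of $G_0$ is then played with utilities $(1+l(z)/K)/2\in[0,1]$. Each team information set is the union of its copies, which preserves perfect recall and the pattern. The value is $V=1/2+\Lambda/(2K)$. Set $V_0=1/2-\eta/(2K)$ and $\epsilon_0=\eta/(4K)$. ∎

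Now take a graph on $\{1,\dots,\nu\}$ and an integer $k$, with $\nu,k\ge2$. Consider the following inequalities in $t_1,\dots,t_k,s_1,\dots,s_k$:
$$1\le t_i\le\nu,\qquad s_i\ge(2a+1)t_i-a(a+1)\quad(a=0,\dots,\nu), \tag{6a}$$
$$(s_i-2at_i+a^2)+(s_j-2bt_j+b^2)\ge1. \tag{6b}$$
Eq.(6b) is imposed for all $i<j$ and all ordered pairs $(a,b)$ of equal or nonadjacent vertices. A clique $t_1,\dots,t_k$, together with $s_i=t_i^2$, satisfies Eq.(6).

**Lemma 2.** *Suppose Eq.(6) holds up to an additive error $\gamma'\le1/16$. Let $\Delta_i=s_i-t_i^2$, and let $a_i\in\{1,\dots,\nu\}$ be an integer nearest to $t_i$. Then $|t_i-a_i|\le2(\Delta_i+\gamma')$. If all $\Delta_i\le1/16$, then $a_1,\dots,a_k$ form a clique.*

*Proof.* With $a=\lfloor t_i\rfloor$, Eq.(6a) gives
$$\Delta_i+\gamma'\ge(t_i-a)(a+1-t_i)\ge|t_i-a_i|/2.$$
If all $\Delta_i\le1/16$, then $|t_i-a_i|\le1/4$. The left side of Eq.(6b) at $(a_i,a_j)$ is then
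$$\Delta_i+\Delta_j+(t_i-a_i)^2+(t_j-a_j)^2\le1/4<1-\gamma'.$$
So $a_i$ and $a_j$ are distinct and adjacent. ∎

### A.7 Proof of Theorem 2

We use a standard consequence of ETH: there are $c_0,k_0>0$ such that, for each fixed $k\ge k_0$, $k$-Clique has no $O(\nu^{c_0k})$ algorithm.

To see this, recall that under ETH there is $c_1>0$ such that 3-Coloring on $p$ vertices has no $O(2^{c_1p})$ algorithm [Impagliazzo *et al.*, 2001]. Split the vertices evenly into $k$ groups. Form a graph whose vertices are the proper colorings of single groups, and join compatible colorings of different groups. It has $\nu\le k3^{\lceil p/k\rceil}$ vertices, and its $k$-cliques are the proper colorings. Thus $c_0=c_1/2$ works for large $k_0$.

**Item 1.** Let $k=\lfloor\kappa/8\rfloor$. The form $Q$ of Proposition 4 has rank at least $2k$. After possibly changing its sign, rational diagonalization gives independent $e_1,\dots,e_k$ with
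$$Q\Big(\sum_{i\le k}y_ie_i\Big)=\sum_{i\le k}\lambda_iy_i^2,\qquad\lambda_i>0.$$
Extend them to $2k$ independent rational vectors of $\Theta$, and set $m_0=k$ and $m=2k$.

Add to Eq.(6) the inequality $\sum_i\lambda_is_i\le\sum_i\lambda_it_i^2$. With $y=(t/\nu,s/\nu^2)$, the whole system is affine in $(y,q(y))$. A clique gives a solution with $\|y\|\le1$.

Conversely, suppose the system holds up to error
$$\gamma'=\frac{\min_i\lambda_i}{16(1+\sum_i\lambda_i)}.$$
Lemma 2 gives $\Delta_j\ge-\gamma'$ for all $j$. The added inequality then gives $\lambda_i\Delta_i\le\gamma'(1+\sum_j\lambda_j)$. Hence all $\Delta_i\le1/16$, and the graph has a $k$-clique.

For the fixed pattern, there are $O(\nu^2)$ inequalities with coefficients $O(\nu^2)$. After normalizing them, Lemma 1 applies with $\gamma=\Omega(\nu^{-2})$. It produces a game with $|G|=O(\nu^2\log\nu)$ and $\epsilon_0=\Omega(\nu^{-10})$. Approximating $V$ within $\epsilon_0/3$ decides $k$-Clique.

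An $O((|G|/\epsilon)^e)$ algorithm would therefore solve $k$-Clique in time $O(\nu^{13e}+\nu^{C_0})$, where $C_0$ is absolute. For large $\kappa$, this forces $e=\Omega(\kappa)$.

**Item 2.** Since $\kappa\ge1$, Proposition 4 gives $Q\ne0$. Rescale it so that $Q(e_1)=1$ for some rational $e_1\in\Theta$. Let $k$ be the largest integer with $m=(k+1)(k+2)/2\le d$. Extend $e_1$ to $m$ independent rational vectors, and set $m_0=1$.

Put $B=20\nu+1$ and $J=\sum_{i=1}^kB^i$. Introduce variables $t_0$ and $p_{ij}$ for $1\le i<j\le k$, and add to Eq.(6)
$$p_{ij}-bt_i+\nu(s_j-2bt_j+b^2)\ge0\qquad(b=1,\dots,\nu), \tag{7a}$$
$$t_0=\sum_{i=1}^kB^it_i,\qquad\sum_jB^{2j}s_j+2\sum_{i<j}B^{i+j}p_{ij}\le t_0^2. \tag{7b}$$
Let $y$ list all $m$ variables divided by $\nu J$, with $t_0$ first. The system is affine in $(y,q(y))$.

A clique gives a solution with $\|y\|\le1$ by taking $s_i=t_i^2$ and $p_{ij}=t_it_j$. Indeed, Eq.(7a) becomes $t_i(t_j-b)+\nu(t_j-b)^2\ge0$, which holds because $t_j-b$ is an integer and $1\le t_i\le\nu$.

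Conversely, suppose the system holds up to error $\gamma'=1/(64J^2)$. Put $\Delta'_j=\Delta_j+\gamma'$. By Lemma 2, $|t_j-a_j|\le\min(1/2,2\Delta_j')$, and in particular $\Delta'_j\ge0$. Eq.(7a) with $b=a_j$ gives
$$p_{ij}-t_it_j\ge-\gamma'-t_i(t_j-a_j)-\nu\Delta_j-\nu(t_j-a_j)^2\ge-\gamma'-5\nu\Delta_j'.$$
Define
$$T=\sum_jB^{2j}\Delta_j+2\sum_{i<j}B^{i+j}(p_{ij}-t_it_j).$$
Since $\sum_{i<j}B^{i-j}\le1/(20\nu)$, we obtain
$$T\ge\tfrac12\sum_jB^{2j}\Delta'_j-\gamma'J^2.$$
On the other hand, Eq.(7b) gives
$$T\le\gamma'+t_0^2-\Big(\sum_{i=1}^kB^it_i\Big)^2\le\gamma'(2+2(\nu+1)J)\le\gamma'J^2.$$
Thus $\Delta_j\le\Delta_j'\le4\gamma'J^2=1/16$ for all $j$, and Lemma 2 gives a clique.

All coefficients and the normalized tolerance have $O(k\log\nu)$ bits. For the fixed pattern, Lemma 1 produces a game with $|G|+\log(1/\epsilon_0)=O(\nu^2\log\nu)$. As in item 1, the exponent of any algorithm must be $\Omega(k)=\Omega(\sqrt d)$.

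**NP-hardness.** Let $k$ be part of the Clique input, and put $m=(k+1)(k+2)/2$. In $G_0$, chance chooses one of $m$ branches, observed by the team. Player 1 makes a binary choice in each branch. In the first branch only, player 2 then makes a binary choice without seeing player 1's action.

This pattern has the stated form, with $\kappa=1$ and $d=m+1$. For uniform $\beta^0$, one of the generators at player 2's information set is nonzero on $\Theta$. All the data used in item 2 then have polynomial size and are computable in polynomial time. Lemma 1 gives a polynomial reduction in which a $k$-clique exists exactly when $V\ge V_0$. ∎

### A.8 Proof of Theorem 3

**A recursion.** Let $\Sigma(P)=\{\mathrm{seq}_n(h):h\in P\}$. If $g$ is at or below $h\in P$, then $\mathrm{seq}_n(h)$ is obtained from $\mathrm{seq}_n(g)$ by deleting the actions whose information sets lie in $H_P$. This has two consequences.

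- By perfect recall, each adversary information set in $H_P$ lies at or below nodes of $P$ that share one sequence.
- For a child $P'$ and $\sigma'\in\Sigma(P')$, the exits in $P'$ with sequence $\sigma'$ lie at or below nodes of $P$ that share one sequence $\sigma$. We say that $(P',\sigma')$ *belongs to* $\sigma$.

For $p\in[0,1]^P$ and $\sigma\in\Sigma(P)$, define
$$W_P(\sigma;p,\beta)=\min_s\sum_{h\in P:\ \mathrm{seq}_n(h)=\sigma}p(h)\,\mathbb E[u\mid\text{start at }h,\ \beta,\ s],$$
where $s$ ranges over the adversary's pure strategies in $H_P$. A change in $p$ changes this value by at most the sum of the absolute changes at nodes with sequence $\sigma$.

For a vector $x$ on the piece of $P$, and a node $g$ of the piece at or below $h\in P$, put $\pi_{p,x}(g)=p(h)c(h,g)x(g)$. Given numbers $v_{P'}(\sigma')$ for the children, define
$$\Psi_\sigma(p,x,(v_{P'}))=\min_s\Big(\sum_z\pi_{p,x}(z)u(z)+\sum_{(P',\sigma')}v_{P'}(\sigma')\Big).$$
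Here $s$ is a pure strategy in the piece. The first sum is over non-exit leaves at or below the nodes of $P$ with sequence $\sigma$. The second is over the pairs belonging to $\sigma$. Both sums keep only terms whose adversary actions in the piece agree with $s$.

Different pairs $(P',\sigma')$ involve disjoint adversary information sets, so they can be minimized separately. Hence, if $x$ is the plan of $\beta$ in the piece,
$$W_P(\sigma;p,\beta)=\Psi_\sigma\Big(p,x,\big(W_{P'}(\cdot\,;\pi_{p,x}|_{P'},\beta)\big)_{P'}\Big). \tag{8}$$

**The algorithm.** Apply Proposition 2 with accuracy $\delta$ to each piece. A *label* of $P$ is a pair $(p,v)\in[0,1]^P\times[0,N]^{\Sigma(P)}$ whose entries are multiples of $\delta$.

Working upward, accept $(p,v)$ if there are accepted labels $(p_{P'},v_{P'})$ of the children and a point $x$ in a listed polytope such that
$$\|\pi_{p,x}|_{P'}-p_{P'}\|\le3\delta\quad\forall P',\qquad\Psi_\sigma(p,x,(v_{P'}))\ge v(\sigma)-2N\delta\quad\forall\sigma. \tag{9}$$
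For fixed labels and a fixed polytope, sequence-form duality makes this a linear feasibility problem of polynomial size. With each accepted label, store the strategy recovered from $x$, combined with the strategies stored for the chosen child labels.

There are at most $2N$ cuts, because the sets $H_P$ are distinct and pairwise nested or disjoint. The total time is $(N/\delta)^{O(w)}\mathrm{poly}(|G|)$.

**An optimal strategy is represented.** Let $\beta^*$ be optimal. At every cut, put $p^*(h)=c(h)x^{\beta^*}(h)$ and $v^*=W_P(\cdot\,;p^*,\beta^*)$. Round both down to a label $(p,v)$. We show by induction that all these labels are accepted.

Choose a listed point $x$ within $\delta$ of the plan of $\beta^*$ in the piece. Each $\pi_{p,x}(g)$ is within $2\delta$ of $c(g)x^{\beta^*}(g)$, which gives the first condition of Eq.(9). Compared with Eq.(8), each non-exit leaf loses at most $2\delta$, and each pair $(P',\sigma')$ loses at most $\delta$. There are at most $N$ such terms, which gives the second condition.

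In particular, the root accepts a label with $p=1$ and $v\ge V-\delta$.

**Accepted labels are nearly achieved.** For an accepted label with stored strategy $\beta$, define its *deficit* as
$$\sum_\sigma\max\{0,\ v(\sigma)-W_P(\sigma;p,\beta)\}.$$
The true plan $\hat x$ of $\beta$ in the piece is within $\delta$ of $x$. Therefore $\|\pi_{p,\hat x}|_{P'}-p_{P'}\|\le4\delta$. Eqs.(8) and (9) give
$$v(\sigma)-W_P(\sigma;p,\beta)\le6N\delta+\sum_{(P',\sigma')\text{ belonging to }\sigma}\max\{0,\ v_{P'}(\sigma')-W_{P'}(\sigma';p_{P'},\beta)\}.$$
Each pair belongs to exactly one $\sigma$. So the deficit is at most $6N^2\delta$ plus the sum of the children's deficits, and at the root it is at most $12N^3\delta$.

The accepted root label with $p=1$ and largest $v$ thus stores a strategy with $\mathrm{val}(x^\beta)\ge V-13N^3\delta$. Take $1/\delta=\lceil52n^2N^3/\epsilon^2\rceil$ and apply Proposition 3. ∎

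### A.9 Proof of Corollary 2

At each public label history, order the labels that can occur next. Replace the move by a chain of public steps, where step $j$ chooses between "label $j$" and "a later label". Omit impossible answers. The copies of an information set at step $j$ form an information set.

Distributions over labels and conditional probabilities along the chain can be converted into each other in polynomial time, for players and for chance. The new game has $O(N^2)$ nodes and perfect recall, and corresponding profiles have equal utilities.

In the new game, the nodes sharing a label history form a cut with at most $m$ nodes, since there is at most one per deal. These cuts and the root form a decomposition. Each non-root cut has at most two children. Every piece contains at most one layer of moves, so all its team nodes have $\chi_h=0$ within the piece, and $\kappa_P=0$. The width is at most $3m$, and Theorem 3 applies. ∎
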